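# THE TIMING OF GRADIENT EVALUATIONS IN CONDITIONAL GRADIENT SLIDING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional gradient sliding method of Lan and Zhou tests a Wolfe gap to decide when to compute its next gradient. Its complexity bounds, however, are unchanged if gradient evaluations and linear optimization (LO) calls follow a schedule fixed in advance. We ask what the best schedule achieves, and whether a test can do better in the worst case. Consider an $L$-smooth convex function, a feasible set of diameter $D$, an initial distance $D_0=o(D)$ to a solution, and budgets of $N$ gradients and $T$ LO calls. We determine the minimax error of scheduled methods, including its leading constant, as an explicit function of $\epsilon_F=LD_0^2/N^2$ and $\epsilon_L=LD^2/T$. It equals $\epsilon_F+0.6973\ldots\epsilon_L$ when $\epsilon_F/\epsilon_L\ge0.2534\ldots$, and a new sliding method attains it for all ratios. Below this threshold, we prove that a Wolfe gap test beats every schedule by a constant factor, so that no fixed-step method is asymptotically minimax optimal. We also show that no deterministic rule gains more than a factor of $1.12$.

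**Keywords:** convex programming, conditional gradient sliding, exact oracle complexity, Wolfe gap, adaptivity

**AMS subject classification:** 90C25, 90C60, 68Q25

## 1. Introduction.

Conditional gradient methods, which go back to Frank and Wolfe [4], address the problem

$$f^*:=\min_{x\in X}f(x),\tag{1.1}$$

where $X\subset\mathbb R^n$ is a compact convex set of diameter at most $D$, and $f:\mathbb R^n\to\mathbb R$ is convex with an $L$-Lipschitz gradient. They use a first-order (FO) oracle, which returns $f(z)$ and $f'(z)$, and a linear optimization (LO) oracle, which returns a point $\mathrm{LO}(\lambda)\in\operatorname{Argmin}_{x\in X}\langle\lambda,x\rangle$. We are given a point $x_0\in X$ within distance $D_0\le D$ of a solution $x^*$.

The conditional gradient sliding (CGS) method of Lan and Zhou [11] reaches accuracy $\epsilon$ with about $\sqrt{6LD_0^2/\epsilon}$ FO calls and $36LD^2/\epsilon$ LO calls. Both counts have the optimal order [7, 10, 12]. After each gradient, CGS calls the LO oracle until the Wolfe gap of a subproblem falls below a tolerance, so the timing of its gradients depends on the data. This dependence plays no role in the bounds. One can run each inner loop to its a priori limit and discard the surplus calls. It is therefore natural to ask *how well one can do when the order of the calls is fixed in advance, and whether a Wolfe gap test can beat every such order in the worst case*.

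These are questions about leading constants. The extensions of CGS in [14, 16] and the LO lower bounds in [5, 15] concern orders of magnitude, and so do not decide them. Exact constants are known when projections are available. Building on performance estimation [3], the optimized gradient method [9] and its matching lower bound [1], Jang, Das Gupta and Ryu [8] showed that the minimax error of projected gradient methods is asymptotic to $LD_0^2/N^2$. In these results a method with fixed coefficients is minimax optimal, and adapting to the data helps only on easier instances [6]. For the LO oracle, the constant in the classical bound $2LD^2/T$ was improved numerically in [17], and constants arbitrarily close to $1$ were obtained in [18]. We know of no earlier work on sharp constants under two separate budgets.

Our contributions are threefold. Firstly, we give a sliding method with a fixed schedule whose error is at most $(1+o(1))\Phi$, where $\Phi$ is defined in (1.4) below. For example, as $\epsilon\to0$ it needs only $2\sqrt{LD_0^2/\epsilon}$ gradients and $0.93LD^2/\epsilon$ LO calls. It stores a constant number of vectors. Like the method of [8], and unlike CGS, it may evaluate gradients outside $X$.

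Secondly, we prove that no scheduled method improves on $\Phi$ when $D_0=o(D)$. This warm-start regime arises, for instance, in the restarted CGS method of [11]. We also prove that no deterministic method improves on $\Phi$ by more than a factor of $1.12$.

Thirdly, we show that when the LO budget is the dominant source of error, a Wolfe gap test lowers the worst-case error by a constant factor below $\Phi$. Thus timing the gradients according to the data is necessary for minimax optimality, even in the leading term.

Sections 2, 3 and 4 establish these three results in turn, and Section 5 records what remains open.

**1.1. Notation and terminology.** All norms are Euclidean. A *method* is a deterministic procedure that knows $x_0,L,D_0,D$, makes at most $N$ FO calls and $T$ LO calls with arbitrary arguments, and outputs a point $\bar x$. Its error is $f(\bar x)-f^*$ if $\bar x\in X$, and $+\infty$ otherwise. It is *scheduled* if the order of its FO and LO calls depends only on $N,T,L,D_0,D$. The arguments of the calls may still depend arbitrarily on earlier answers.

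We write $\mathcal E$ for the minimax error of all methods and $\mathcal E_s$ for that of scheduled methods. The worst case is over all dimensions, instances and LO oracles. Unless stated otherwise, asymptotic statements refer to sequences of parameters such that

$$\epsilon_F:=\frac{LD_0^2}{N^2},\quad \epsilon_L:=\frac{LD^2}{T}\qquad\text{satisfy}\qquad N\to\infty,\quad \frac{\epsilon_F}{\epsilon_L}\to\varrho\in(0,\infty).\tag{1.2}$$

This is the regime in which both budgets matter. It implies $T/N\to\infty$.

For $\alpha\in(0,\pi/2)$ and $\theta\in[0,\pi/2]$, let

$$\bar\phi(\theta):=\arcsin\frac1{2\cos(\theta/2)}\in\Big[\frac\pi6,\frac\pi4\Big],\qquad \phi(\theta):=\min\{\alpha,\bar\phi(\theta)\},$$

$$I(\alpha):=\int_0^{\pi/2}\frac{d\theta}{2\sin\phi(\theta)},\qquad J(\alpha):=\int_0^{\pi/2}\frac{\phi(\theta)\,d\theta}{\sin\phi(\theta)},\qquad\Lambda(\alpha):=\tan\alpha-\alpha,\tag{1.3}$$

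and define

$$\Phi:=\min_{0<\alpha\le\pi/4}\Big\{\tfrac12I(\alpha)^2\epsilon_F+\tfrac14J(\alpha)^2\epsilon_L\Big\}.\tag{1.4}$$

For $\alpha\ge\pi/4$ we have $I=\sqrt2$ and $J=\pi+\pi/\sqrt2-6\arcsin(1/\sqrt3)=1.6701\ldots$. On $(0,\pi/4]$, the function $I$ decreases from $\infty$ to $\sqrt2$, and $J'=-2\Lambda I'$. The derivative of the expression in (1.4) is therefore $I'(I\epsilon_F-J\Lambda\epsilon_L)$, and $J\Lambda/I$ increases from $0$ to $\varrho_0=0.2534\ldots$. Hence the minimizer is less than $\pi/4$ exactly when $\epsilon_F/\epsilon_L<\varrho_0$. Otherwise $\Phi=\epsilon_F+0.6973\ldots\epsilon_L$.

From now on we scale $f$ so that $L=1$. Put $p(z):=z-f'(z)$ and $h(z):=f(z)-\frac12\|f'(z)\|^2$. Two standard inequalities for smooth convex functions [13, Theorem 2.1.5] then read

$$f(x)\le h(z)+\tfrac12\|x-p(z)\|^2,\qquad h(x)\ge h(z)+\langle f'(z),p(x)-p(z)\rangle.\tag{1.5}$$

We write $g^*=f'(x^*)$, $p^*=p(x^*)$ and $h^*=h(x^*)$. A superscript $+$ marks the value of a quantity after a step.

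## 2. The optimal scheduled sliding method.

This section presents a method that attains $\Phi$. The method maintains weights $A$ and $B$, a nonnegative combination $V$ of LO outputs with total weight $B$, the vector $p=p(z)$ for the last FO query $z$, and estimates $\hat g,\hat x$ of $g^*,x^*$. Given $\omega>0$, we describe the weights by two angles,

$$A=1-\cos\theta,\qquad B=A-\sqrt\omega\,\sin\theta\sin\psi,\tag{2.1}$$

and we set

$$Y:=V-Ap+(1-A)\hat g+(A-B)\hat x,\qquad s:=A(2-A)-\frac{(A-B)^2}{\omega}=\sin^2\theta\cos^2\psi.$$

The remaining parameters are a number $\Delta>0$, angles $0=\theta_0<\dots<\theta_N=\pi/2$, and the angles $\phi_k>0$ defined by

$$\sqrt\omega\,\sin\phi_k=\tan\frac{\theta_k-\theta_{k-1}}2.\tag{2.2}$$

By (2.2), moving $(\theta,\psi)$ from $(\theta_{k-1},-\phi_k)$ to $(\theta_k,\phi_k)$ leaves $B$ unchanged. We denote by $c$ the mean of $x_0$ and all LO outputs received so far.

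---

**Algorithm 1** The scheduled sliding method

Set $A=B=0$, $V=p=\hat g=0$ and $\hat x=x_0$. For $k=1,\dots,N$:

1. *Gradient step.* Move to $(\theta,\psi)=(\theta_k,\phi_k)$. With $a=A^+-A$, set
$$z=Y+\frac{Ap+a(\hat x-\hat g)}{A^+},\qquad \xi=f'(z)-Y,\qquad p^+=p(z),$$
and call $\mathrm{Update}(A^+\xi,\,a\xi,\,-a\xi)$.

2. *Two sweeps.* Lower $\psi$ to $0$ in $\lceil\phi_k/\Delta\rceil$ equal decrements. If $k<N$, lower it further to $-\phi_{k+1}$ in $\lceil\phi_{k+1}/\Delta\rceil$ equal decrements. For each decrement, perform an *LO step*: with $b=B^+-B$, $\nu=b^2/s^+$ and $e=c-\hat x$, set
$$v=\mathrm{LO}\big(Y+(b/s^+)e\big),\qquad V^+=V+bv,$$
and call $\mathrm{Update}(b(v-\hat x),\,0,\,\nu e)$.

Output $V$.

**procedure** $\mathrm{Update}(u,q_1,q_2)$

$$y=\frac1{s^+}\Big[u+(1-A^+)q_1+\frac{A^+-B^+}{\omega}q_2\Big],$$
$$\hat g^+=\hat g+(1-A^+)y+q_1,\qquad \hat x^+=\hat x+\frac{(A^+-B^+)y+q_2}{\omega}.$$

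---

In each call of Update, $u$ is the change that $Y$ would undergo if $\hat g$ and $\hat x$ were frozen. Substituting the new estimates then gives $Y^+=Y+y$. At termination $A=B=1$, so the output is feasible.

As in [8, 9], the analysis uses the second inequality in (1.5) between consecutive queries, and between each query and $x^*$. Let $h=h(z)$ for the last FO query, let $\rho:=V-Ap+(1-A)g^*+(A-B)x^*$, and define

$$\Psi:=A(h-h^*)+\langle Y,\rho\rangle-\tfrac12\|Y\|^2-\tfrac12\|g^*\|^2+\tfrac12\|g^*-\hat g\|^2+\tfrac\omega2\|x^*-\hat x\|^2.$$

Initially $\Psi\le\omega D_0^2/2$. When $A=B=1$ we have $Y=\rho=V-p$, and (1.5) gives $f(V)-f^*\le\Psi$.

**Lemma 2.1.**

*a) Consider a step that ends with $\mathrm{Update}(u,q_1,q_2)$, where $u$ is the change in $Y$ at frozen estimates. If*

$$A^+(h^+-h^*)-A(h-h^*)+\langle Y,\rho^+-\rho\rangle\le C+\langle q_1,g^*-\hat g\rangle+\langle q_2,x^*-\hat x\rangle,\tag{2.3}$$

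*then $\Psi^+-\Psi\le C+\frac{s^+}2\|y\|^2+\frac12\|q_1\|^2+\frac1{2\omega}\|q_2\|^2$.*

*b) If $A>0$, $V\in BX$ and $|\psi|\le\pi/4$, then $\Psi\ge\frac\omega4\|x^*-\hat x\|^2$.*

*Proof.* For part a), let $\delta_1,\delta_2$ be the increments of $\hat g,\hat x$, and put $d_1=g^*-\hat g^+$ and $d_2=x^*-\hat x^+$. The quantity $\langle Y,\rho\rangle-\frac12\|Y\|^2$ increases by

$$\langle Y,\rho^+-\rho\rangle+\langle y,(1-A^+)d_1+(A^+-B^+)d_2\rangle+\tfrac12\|y\|^2.$$

The last two terms of $\Psi$ increase by $-\langle\delta_1,d_1\rangle-\frac12\|\delta_1\|^2-\omega\langle\delta_2,d_2\rangle-\frac\omega2\|\delta_2\|^2$. After applying (2.3), all terms containing $d_1$ or $d_2$ cancel, and we obtain

$$\Psi^+-\Psi\le C+\tfrac12\|y\|^2+\tfrac12\big(\|q_1\|^2-\|\delta_1-q_1\|^2\big)+\tfrac1{2\omega}\big(\|q_2\|^2-\|\omega\delta_2-q_2\|^2\big).$$

This is the claim, by the definitions of $\delta_1$, $\delta_2$ and $s^+$.

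For part b), note that $\langle Y,\rho\rangle-\frac12\|Y\|^2=\frac12\|\rho\|^2-\frac12\|\rho-Y\|^2$. By (1.5) and the optimality of $x^*$,

$$A(h-h^*)+\tfrac12\|\rho\|^2-\tfrac12\|g^*\|^2\ge\langle g^*,A(p-p^*)+\rho-g^*\rangle=\langle g^*,V-Bx^*\rangle\ge0.$$

Since $\rho-Y=\cos\theta\,(g^*-\hat g)+\sqrt\omega\sin\theta\sin\psi\,(x^*-\hat x)$, the Cauchy–Schwarz inequality gives $\|\rho-Y\|^2\le\|g^*-\hat g\|^2+\omega\sin^2\psi\,\|x^*-\hat x\|^2$. The result follows. ∎

The next theorem bounds the effect of each type of step and sums these bounds.

**Theorem 2.2.** *Suppose that $\Delta\le1/6$ and that $\phi_k\le\bar\phi(\theta_k)$ for all $k$.*

*a) The $k$-th gradient step satisfies $\Psi^+-\Psi\le-\chi_k\|\xi\|^2$, where*

$$\chi_k:=\frac{2\sin^2(\theta_{k-1}/2)\sin^2(\theta_k+\theta_{k-1}/2)}{\sin^2\theta_k}\big(\tan^2\bar\phi(\theta_k)-\tan^2\phi_k\big)\ge0.$$

*b) For an LO step with an arbitrary vector $e$, put $w=v-\hat x$, $\eta=(\sin\psi-\sin\psi^+)/\cos\psi^+$ and $\kappa=\eta\tan\psi^+$. Then $\nu=\omega\eta^2$, and*

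$$\Psi^+-\Psi\le\tfrac\nu2\big(\|w+\kappa e\|^2-2\langle e,w\rangle+\eta^2\|e\|^2\big),\qquad \hat x^+=\hat x+\kappa w+(\kappa^2+\eta^2)e.\tag{2.4}$$

*c) Algorithm 1 makes $T'\le2N+\frac2\Delta\sum_k\phi_k$ LO calls, and*

$$f(V)-f^*\le\tfrac\omega2D_0^2+\tfrac\omega4\Delta^2(1+3\Delta)\big(T'+2\ln(T'+1)\big)D^2.$$

*Proof.* We begin with part a). Write $\theta=\theta_{k-1}$ and $\theta'=\theta_k$. We have

$$\rho-\rho^+=A^+p^+-Ap-ap^*=-A^+\xi+a(g^*-\hat g)-a(x^*-\hat x).$$

By (1.5), $A^+h^+-Ah-ah^*\le\langle f'(z),\rho-\rho^+\rangle$. Hence (2.3) holds with $C=-A^+\|\xi\|^2$. Put

$$P=A^++a(1-A^+),\qquad Q=2A^+-a^2,\qquad M=\sin\theta'(\sin\theta+\sin\theta').$$

By (2.2), $a=\sqrt\omega\sin\phi_k(\sin\theta+\sin\theta')$, so that $s^+y=(P-M\sin^2\phi_k)\xi$. Lemma 2.1 therefore bounds $\Psi^+-\Psi$ by $\|\xi\|^2/(2\sin^2\theta')$ times

$$-Q\sin^2\theta'+M^2\sin^2\phi_k+\frac{(P-M\sin^2\phi_k)^2}{\cos^2\phi_k}=(M-P)^2\tan^2\phi_k-(Q\sin^2\theta'-P^2).$$

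Since $P=\sin^2\theta'-A\cos\theta'$ and $Q=\sin^2\theta'+2AA^+-A^2$, we find

$$M-P=2\sin\tfrac\theta2\sin(\theta'+\tfrac\theta2),$$
$$Q\sin^2\theta'-P^2=A(2\sin^2\theta'-A)=4\sin^2\tfrac\theta2\,\sin(\theta'+\tfrac\theta2)\sin(\theta'-\tfrac\theta2).$$

The ratio $\sin(\theta'-\theta/2)/\sin(\theta'+\theta/2)$ is nonincreasing in $\theta$, and at $\theta=\theta'$ it equals $1/(1+2\cos\theta')=\tan^2\bar\phi(\theta')$. This proves a).

In an LO step, $\rho^+-\rho=b(v-x^*)$, and the definition of $v$ gives

$$b\langle Y,v-x^*\rangle\le-\nu\langle e,w\rangle+\langle\nu e,x^*-\hat x\rangle.$$

Moreover $y=(b/s^+)(w+\kappa e)$. Part b) now follows from Lemma 2.1 and (2.1).

For part c), note that $|\kappa|\le\eta\le\Delta(1+\Delta)<1/5$. With $e=c-\hat x$, the parenthesis in (2.4) equals

$$\|v-c\|^2+2\kappa\langle v-c,e\rangle-\big(2-(1+\kappa)^2-\eta^2\big)\|e\|^2\le(1+2\kappa^2)\|v-c\|^2.$$

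Every LO step of Algorithm 1 thus satisfies

$$\Psi^+-\Psi\le\tfrac\omega2\Delta^2(1+3\Delta)\|v-c\|^2.\tag{2.5}$$

Let $v_0=x_0$, let $v_t$ be the $t$-th LO output, and let $c_t$ be the mean of $v_0,\dots,v_{t-1}$. The usual identities for the sample variance give

$$\sum_{t=1}^{T'}\frac t{t+1}\|v_t-c_t\|^2=\frac1{T'+1}\sum_{0\le i<j\le T'}\|v_i-v_j\|^2\le\frac{T'D^2}2.$$

Since $\|v_t-c_t\|\le D$, it follows that

$$\sum_{t=1}^{T'}\|v_t-c_t\|^2\le\big(T'/2+\ln(T'+1)\big)D^2.\tag{2.6}$$

Combining a), (2.5) and (2.6) proves the error bound. The bound on $T'$ is immediate. ∎

We now choose the parameters.

**Corollary 2.3.** *Fix $\alpha\in(0,\pi/4]$, and define $\omega$, $\theta_k$ and $\Delta$ by*

$$\sqrt\omega=\tan\frac IN,\qquad\int_0^{\theta_k}\frac{d\theta}{2\sin\phi(\theta)}=\frac{kI}N,\qquad\Delta=\frac{2\sum_k\phi_k}{T-2N}.\tag{2.7}$$

*As $N\to\infty$ and $T/N\to\infty$, Algorithm 1 respects both budgets, and its error is at most $(1+o(1))(\frac12I^2\epsilon_F+\frac14J^2\epsilon_L)$. In particular, $\mathcal E_s\le(1+o(1))\Phi$ under (1.2).*

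*Proof.* As $\phi(\cdot)$ is nondecreasing, $\theta_k-\theta_{k-1}\le2(I/N)\sin\phi(\theta_k)$. By (2.2) and the convexity of the tangent, $\phi_k\le\phi(\theta_k)\le\bar\phi(\theta_k)$. Furthermore,

$$\sum_k\phi_k\le\frac\pi4+\sum_k\phi(\theta_{k-1})\le\frac\pi4+\frac{NJ}{2I}.$$

Thus $\Delta\to0$ and

$$\tfrac\omega2D_0^2+\tfrac\omega4\Delta^2D^2T\le(1+o(1))\big(\tfrac12I^2\epsilon_F+\tfrac14J^2\epsilon_L\big).\tag{2.8}$$

It remains to apply Theorem 2.2.c). ∎

This upper bound holds for all $D_0\le D$. For a given $\alpha$, the method does not need to know $D_0$ or $D$.

## 3. Lower complexity bounds.

In this section we assume $D_0=o(D)$ and put $r:=(D-D_0)/\sqrt2$. We use the resisting oracle technique of [12]. The form of the objective follows [1, 2], and zero-chain constructions for two oracles and for the LO oracle appear in [8] and [5], respectively. The new ingredient is a coupling of the two chains that exploits the schedule.

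**3.1. A family of hard instances.** By adding dummy calls, we may assume that a method makes exactly $K=N+T$ calls. Let $\mathcal L$ be the set of indices of its LO calls. Let $\mathcal F$ consist of the indices of its FO calls together with $K+1$, which stands for the output.

A *chain* for this order consists of vectors $d_i,y_i,g_i,\xi_i$ in a Euclidean space $H$ and numbers $U_i,E_i\ge0$, for $1\le i\le K+1$, such that

$$U_{i+1}=U_i-\langle y_i,d_i\rangle,\qquad i\le K,\tag{3.1}$$
$$\|\xi_i\|\le r,\quad\langle y_i,\xi_i\rangle=U_i,\quad E_i-E_{i+1}=\langle y_i,g_i\rangle,\qquad i\in\mathcal L,\tag{3.2}$$
$$g_i=0,\quad\langle\xi_i,d_i\rangle=U_i-E_i,\quad E_i-E_{i+1}=\langle\xi_i,\xi_i-y_i\rangle\ge0,\qquad i\in\mathcal F.\tag{3.3}$$

For $i=K+1$, the last condition in (3.3) is replaced by $\xi_{K+1}=y_{K+1}$. The *size* and the *value* of the chain are

$$\mathcal S:=\sum_i\|d_i\|^2,\qquad\mathcal V:=E_{K+1}-\tfrac12\sum_i\|y_i-g_i\|^2.$$

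The attainable pairs $(\mathcal S,\mathcal V)$ include $(0,0)$ and form a convex set. Indeed, given two chains, we may scale their vectors by $\sqrt t$ and $\sqrt{1-t}$, take direct sums, and average the numbers $U_i,E_i$ with weights $t$ and $1-t$.

**Lemma 3.1.** *If a chain for the order of a scheduled method has $\mathcal S<D_0^2$, then the worst-case error of the method is at least $\mathcal V$.*

*Proof.* By adding a coordinate to $H$ in which only $d_{K+1}$ has a small nonzero entry, we may assume $d_{K+1}\ne0$. Choose $0<\eta\le r$ with $\mathcal S+\eta^2\le D_0^2$. In $\mathbb R\times H^{K+1}$, with blocks numbered $0,\dots,K+1$, define

$$v_0=(\eta,0,\dots,0),\qquad v_t=(0,d_1,\dots,d_{t-1},\xi_t,0,\dots,0)\quad(t\in\mathcal L),\qquad x^*=(0,d_1,\dots,d_{K+1}),$$
$$G_k=(0,y_1,\dots,y_{k-1},\xi_k,0,\dots,0),\qquad c_k=\sum_{j\in\mathcal F,\ j<k}(E_j-E_{j+1})\quad(k\in\mathcal F).$$

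Let $X$ be the convex hull of $v_0$, the $v_t$ and $x^*$, and let the LO oracle return the first minimizer in this list. Take $x_0=v_0$ and

$$f(z)=\frac{U_1}\eta z_0+\max_\lambda\Big\{\langle G_\lambda,z\rangle-\tfrac12\|G_\lambda\|^2-\sum_k\lambda_kc_k\Big\},\qquad G_\lambda=\sum_k\lambda_kG_k,\tag{3.4}$$

where $\lambda$ ranges over the probability vectors on $\mathcal F$. Up to a linear term, $f$ is the conjugate of a 1-strongly convex function. It is therefore convex and 1-smooth, and its gradient is $(U_1/\eta,0,\dots,0)+G_\lambda$ for any maximizer $\lambda$. Each listed point is a truncation of $x^*$ plus a vector of norm at most $r$ in its own block. Hence $\operatorname{diam}X\le D_0+\sqrt2r=D$. Also $\|x_0-x^*\|\le D_0$.

By (3.1)–(3.3), $\langle G_k,x^*\rangle=U_1-E_k$. For $t\in\mathcal L$, the product $\langle G_k,v_t\rangle$ equals $U_1$ if $t<k$, and $U_1-E_k$ if $t>k$. Every gradient of $f$ has inner product $U_1$ with $v_0$. Thus $\langle f'(x^*),x-x^*\rangle\ge0$ on $X$, and $x^*$ is optimal.

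Let $g=(0,g_1,\dots,g_{K+1})$. Then $\langle G_k,g\rangle=E_1-E_k-c_k$. The inequality $-\frac12\|G_\lambda\|^2\le\frac12\|g\|^2-\langle G_\lambda,g\rangle$ gives

$$f(x^*)\le U_1-E_1+\tfrac12\|g\|^2.$$

A point $\bar x\in X$ whose last block vanishes is a convex combination of $v_0$ and the $v_t$. Choosing $G=G_{K+1}$ in (3.4), we obtain

$$f(\bar x)-f(x^*)\ge E_1-c_{K+1}-\tfrac12\|G\|^2-\tfrac12\|g\|^2=E_{K+1}-\tfrac12\|G-g\|^2=\mathcal V.\tag{3.5}$$

Next, suppose that the $i$-th query is supported on blocks below $i$. We claim that the answer depends only on the data with indices at most $i$, and is supported on blocks up to $i$.

If $i\in\mathcal L$, then all listed points after $v_i$ tie with $v_i$, which proves the claim. If $i\in\mathcal F$, let $\lambda$ have mass $\mu$ on the indices $k\ge i$, and mass $\mu'$ on the indices $k>i$. Move the latter mass to $i$. This leaves $\langle G_\lambda,z\rangle$ unchanged. It changes block $i$ of $G_\lambda$ from $\mu\xi_i-\mu'(\xi_i-y_i)$ to $\mu\xi_i$ and erases the later blocks, so $\frac12\|G_\lambda\|^2$ grows by at most $\mu\mu'\langle\xi_i,\xi_i-y_i\rangle$. Meanwhile $\sum_k\lambda_kc_k$ falls by at least $\mu'\langle\xi_i,\xi_i-y_i\rangle$. Hence some maximizer is supported on $k\le i$, and the claim follows.

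Finally, embed the instance in a space of sufficiently large dimension by an isometry $Q$, using the function $f(Q^{\top}\cdot)$ and the set $QX$. Choose the image of block $i$ after the $i$-th query has been made, orthogonal to all earlier blocks and to the first $i$ queries. Treat the output as query $K+1$. By the claim, all answers are consistent with the final instance. The output is then either infeasible or satisfies (3.5). ∎

The chains constructed below have $H=\mathbb R$ and $0\le W:=E_{K+1}-U_{K+1}=O(\epsilon_F)$. We always complete them by $d_{K+1}=\sqrt{NW}$ and $\xi_{K+1}=y_{K+1}=-\sqrt{W/N}$. This last index contributes only $o(D_0^2)$ to $\mathcal S$ and $o(\epsilon_F)$ to $\mathcal V$.

**3.2. Scheduled methods.** The number $U_i$ plays the role of a Wolfe gap. The next construction lets it fall between gradient evaluations and restores it just before each one. This requires knowing the schedule.

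**Lemma 3.2.** *Fix $\alpha\in(0,\pi/2)$ and $\iota>0$ such that $\Gamma:=J+2\Lambda(I-\iota)>0$, and let $\omega=\iota^2/N^2$. For every order there is a chain with*

$$\mathcal V-\tfrac\omega2\mathcal S\ge\big(\tfrac14\Gamma^2-o(1)\big)\epsilon_L,$$

*where the $o(1)$ term is uniform over the orders.*

*Proof.* Put $\gamma=\Gamma/T$ and $\Delta=\gamma/\sqrt\omega$, so that $\Delta\to0$ and $\gamma=o(\Delta)$. Fix a small $\delta>0$, on which the constants below may depend, and let

$$\bar e(\theta):=\frac{\Lambda+\phi(\theta)}{\sin\theta\,\sin\phi(\theta)},\qquad\delta\le\theta\le\frac\pi2-\delta.$$

Since $\tan\phi-\phi\le\Lambda$ for $\phi\le\alpha$, the factor $(\Lambda+\phi(\theta))/\sin\phi(\theta)$ is nonincreasing. Thus $\bar e$ is decreasing and has a Lipschitz inverse $\vartheta$. Extend $\vartheta$ down to $0$ by the constant $\pi/2-\delta$, so that $e\le\bar e(\vartheta(e))$. The function $P(e):=\int_0^e(1-\cos\vartheta(t))\,dt$ has a Lipschitz derivative and satisfies $P(e)\le e$. By Fubini's theorem,

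$$P(\bar e(\delta))\ge\int_\delta^{\pi/2-\delta}\bar e(\theta)\sin\theta\,d\theta\ \longrightarrow\ J+2\Lambda I\qquad(\delta\to0).\tag{3.6}$$

We set $E_i=\gamma r^2e_i$ and $U_i=\gamma r^2u_i$, starting from $e_1=\bar e(\delta)$. Let $n_i$ be the distance from $i$ to $\mathcal F\cup(\mathcal F+1)$. Given $e_i$, put

$$\theta_i=\vartheta(e_i),\qquad\phi_i=\phi(\theta_i),\qquad\psi_i=\max\{\phi_i-n_i\Delta,0\},\qquad u_i=\frac{e_i\sin\phi_i}{(\Lambda+\phi_i)\cos\psi_i}.$$

Then $u_i\le e_i$ and $u_i\sin\theta_i\le1/\cos\psi_i$. The recursions below give $(1-o(1))e_i\le e_{i+1}\le e_i$, so all $e_i$ are positive. Define the cost of step $i$ by

$$C_i:=\gamma r^2\big[P(e_i)-P(e_{i+1})\big]+\tfrac12(y_i-g_i)^2+\tfrac\omega2d_i^2.$$

For $i\in\mathcal L$, set

$$e_{i+1}=e_i-\gamma u_i^2\cos\theta_i,\quad \xi_i=r,\quad y_i=\gamma ru_i,\quad g_i=y_i\cos\theta_i,\quad d_i=r(1-u_{i+1}/u_i).$$

Conditions (3.1) and (3.2) hold. The first two terms of $C_i$ add up to $\frac12\gamma^2r^2(u_i^2\sin^2\theta_i+o(1))$. In this step $\ln e_i$ and $\phi_i$ change by $O(\gamma)$, and $\psi_i$ changes by at most $\Delta+O(\gamma)$. Hence $|d_i|\le r\Delta(\tan\psi_i+o(1))$, and

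$$C_i\le\gamma^2r^2\big(\tfrac12+\tan^2\psi_i+o(1)\big).\tag{3.7}$$

For $i\in\mathcal F$ with $i\le K$, put $w_i=e_i-u_i$ and $\sigma_i=2\sin(\theta_i/2)$, and set $e_{i+1}=e_i-\sqrt\omega\,w_i/\sigma_i$ and $g_i=0$. Since $n_i=n_{i+1}=0$, the numbers $u_i,u_{i+1}$ are the values of one Lipschitz function at $e_i,e_{i+1}$. Thus $u_i-u_{i+1}=O(\sqrt\omega\,w_i)$. If $w_i=0$, take $d_i=y_i=\xi_i=0$. Otherwise take

$$d_i^2=\frac{\gamma r^2\sigma_i(e_i-u_{i+1})}{\sqrt\omega},\qquad\xi_i=\frac{U_i-E_i}{d_i},\qquad y_i=\frac{U_i-U_{i+1}}{d_i}.$$

Conditions (3.1) and (3.3) hold. The first and third terms of $C_i$ each equal $\frac12\gamma r^2\sqrt\omega(\sigma_iw_i+o(1))$, and the second is $O(\gamma r^2\omega^{3/2})$. Moreover,

$$w_i\le\frac{\Lambda+\phi_i-\tan\phi_i}{\sin\theta_i\sin\phi_i}.$$

Either the numerator vanishes, or $\phi_i=\bar\phi(\theta_i)$ and the denominator is $\sigma_i/2$. Therefore

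$$C_i\le2\gamma r^2\sqrt\omega\,\big(\Lambda+\phi_i-\tan\phi_i+o(1)\big).\tag{3.8}$$

Assign each $i\in\mathcal L$ with $\psi_i>0$ to a neighboring $k\in\mathcal F$ for which $k$ or $k+1$ realizes the distance $n_i$. Between $i$ and $k$ there are $O(1/\Delta)$ LO steps and at most one FO step, so $\phi_i=\phi_k+O(\sqrt\omega)$. Each $k$ receives at most two indices for each value of $n_i$. Comparing with an integral, we see that the sum of $\tan^2\psi_i$ over the indices assigned to $k$ is at most $\frac2\Delta(\tan\phi_k-\phi_k+o(1))$. Since $\gamma/\Delta=\sqrt\omega$, relations (3.7) and (3.8) yield

$$\sum_{i\le K}C_i\le\gamma r^2\big(\Gamma/2+2\Lambda\iota+o(1)\big).$$

Using $E_{K+1}\ge\gamma r^2P(e_{K+1})$ and telescoping, we conclude that

$$\mathcal V-\tfrac\omega2\mathcal S\ge\gamma r^2\big(P(e_1)-\Gamma/2-2\Lambda\iota-o(1)\big).$$

Now $\gamma r^2=(\Gamma/2+o(1))\epsilon_L$. As $\delta$ is arbitrary, (3.6) completes the proof. ∎

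**Theorem 3.3.** *Under (1.2) and $D_0=o(D)$, we have $\mathcal E_s=(1+o(1))\Phi$.*

*Proof.* By Corollary 2.3, only the lower bound is needed. Suppose that along a subsequence some scheduled method has error at most $(1-\beta)\Phi$, with $\beta\in(0,1)$ fixed. By Lemma 3.1, the convex set of pairs $(\mathcal S,\mathcal V)$ for its order misses the open quadrant $\{\mathcal S<D_0^2,\ \mathcal V>(1-\beta)\Phi\}$. Since this set contains $(0,0)$, a separating line cannot be vertical. Hence there is $\omega_0\ge0$ such that every chain satisfies

$$\mathcal V-\tfrac{\omega_0}2\mathcal S+\tfrac{\omega_0}2D_0^2\le(1-\beta)\Phi.$$

The zero chain shows that $N\sqrt{\omega_0}$ is bounded, so we may assume that it converges to some $\iota_0$. For any fixed $\iota>\iota_0$ and any $\alpha$ with $\Gamma>0$, Lemma 3.2 gives

$$\tfrac14\Gamma^2\epsilon_L+\tfrac12\iota_0^2\epsilon_F\le(1-\beta+o(1))\Phi.\tag{3.9}$$

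If $\iota_0<\sqrt2$, take $\iota<\sqrt2$ and $\alpha$ near $\pi/2$. Then $\Gamma$ is arbitrarily large, contradicting (3.9). If $\iota_0\ge\sqrt2$, choose $\alpha\le\pi/4$ with $I(\alpha)=\iota$. Then $\Gamma=J(\alpha)$, and the left side of (3.9) is at least $\Phi-\frac12(\iota^2-\iota_0^2)\epsilon_F$. This is a contradiction for $\iota$ close to $\iota_0$. ∎

**3.3. Arbitrary methods.** For an arbitrary method the order is not known in advance, and we use a chain that does not anticipate it.

**Theorem 3.4.** *Under (1.2) and $D_0=o(D)$,*

$$\mathcal E\ge(1-o(1))\Big(\epsilon_F+\frac{\pi^2}{16}\epsilon_L\Big)\ge(1-o(1))\frac{\Phi}{1.12}.$$

*Proof.* Fix a small $\delta>0$, and put

$$\gamma=\frac{\pi/2-\delta}T,\qquad\theta_j=\delta+j\gamma,\qquad U^{(j)}=\frac{\gamma r^2}{\sin\theta_j},\qquad W^{(k)}=\frac{(1-\delta)D_0^2}{N(k+1)}.$$

If index $i$ is preceded by $j$ LO calls and $k$ FO calls, let $U_i=U^{(j)}$ and $E_i=U^{(j)}+W^{(k)}$. For an LO call, take

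$$\xi_i=r,\qquad y_i=U^{(j)}/r,\qquad d_i=g_i=r\big(1-U^{(j+1)}/U^{(j)}\big)=\gamma r(\cot\theta_j+o(1)).$$

For an FO call, take $y_i=g_i=0$, $\xi_i=(W^{(k)}-W^{(k+1)})^{1/2}$ and $d_i=-W^{(k)}/\xi_i$, so that $d_i^2=\frac{k+2}{k+1}(1-\delta)D_0^2/N$.

These data form a chain. For every order, $\mathcal S=(1-\delta+o(1))D_0^2$ and

$$\mathcal V=(1-\delta)\epsilon_F+\gamma r^2\Big(1-\frac12\int_\delta^{\pi/2}\tan^2\frac\theta2\,d\theta\Big)+o(\epsilon_F)\ge(1-\delta)\epsilon_F+\frac\pi4\gamma r^2-o(\epsilon_F).$$

The data of index $i$ depend only on the types of the first $i$ calls. The resisting oracle in Lemma 3.1 can therefore be run against any method. Letting $\delta\to0$ proves the first inequality.

For the second, take $\alpha=\bar\phi(\pi/4)$ in (1.4). Then $I=2\sin\frac\pi8+\frac\pi4\cos\frac\pi8$ and $J\le\frac\pi2\cdot\frac\alpha{\sin\alpha}$. These give $I^2/2<1.112$ and $J^2/4<1.117\,\pi^2/16$. ∎

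## 4. Sliding with a Wolfe gap test.

We now show that Theorem 3.3 fails for methods that time their gradients according to the data. The idea is to test a Wolfe gap halfway between two gradients. If the gap is large, further LO calls make unusually fast progress. If it is small, the next sweep can be skipped and the gradient computed at once.

Assume (1.2), $D_0=o(D)$ and $\varrho<\varrho_0$. Let $\alpha<\pi/4$ be the minimizer in (1.4) for the ratio $\varrho$, and use the parameters (2.7). Fix a closed interval $\mathcal I\subset(0,\pi/2)$ of positive length on which $\bar\phi>\alpha$. While $\theta$ stays in $\mathcal I$, the angles $\phi_k$ have a common value $\phi_*=\alpha+o(1)$, and $\chi_k\ge\chi$ for a constant $\chi>0$. Each sweep there has $m=\lceil\phi_*/\Delta\rceil$ steps, where $m$ is of order $T/N$, and each step has $\eta=\Delta(1+O(1/m))$. Put

$$\nu_0:=\omega\Delta^2,\qquad\mu:=m\nu_0D^2,\qquad\gamma:=\frac{\alpha-\sin\alpha}{\alpha+\sin\alpha}>0.$$

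Both $N\mu$ and $\nu_0D^2T$ are of order $\Phi$. Let $\ell$ be a large fixed integer. A *window* starts at $\psi=0$ and replaces the next $2\ell+1$ sweeps of Algorithm 1, together with the $\ell$ gradient steps between them, by the following procedure.

---

**Algorithm 2** One window with a Wolfe gap test

1. Perform the next $M=2\ell m$ LO steps and $\ell$ gradient steps, but use $e=c-\hat x+\ell^{-3}S$. Here $S$ is the sum of the vectors $w=v-\hat x$ over the earlier LO steps of the window. As soon as $\|S\|^2\ge6\ell mD^2$, freeze $S$ and return to $e=c-\hat x$.

2. If $S$ was frozen, or if the gradient steps of the window satisfy $\chi\sum\|\xi\|^2\ge3\mu/\ell^2$, go to step 5.

3. Let $v_t$ and $\kappa_t$ belong to the $t$-th LO step of the window. Set $\Theta_0=0$,
$$\Theta_t=\frac{\Theta_{t-1}+1}{1-\kappa_t},\qquad\tilde x=\frac1{\Theta_M}\sum_{t=1}^M(\Theta_t-\Theta_{t-1})v_t,\qquad b=\sqrt{\nu_0s},\qquad\tau=\frac{b\sin\phi_*}\Delta.$$

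4. Repeat the following at most $m$ times. Set $\lambda=Y+(b/s)(c-\tilde x)$ and $v=\mathrm{LO}(\lambda)$, and test whether
$$\langle\lambda,\tilde x-v\rangle\le(1+\gamma)\frac{\nu_0D^2}{2b}.\tag{4.1}$$
   - If (4.1) fails, set $V^+=V+b(v-\tilde x)$, keep $A$ and $B$, and call $\mathrm{Update}(b(v-\tilde x),0,0)$.
   - If (4.1) holds, set $V^+=V+\tau\tilde x$ and $B^+=B+\tau$, so that $\psi^+=-\phi_*$. Call $\mathrm{Update}(\tau(\tilde x-\hat x),0,0)$ and end the window.

5. Perform the ordinary sweep from $0$ to $-\phi_*$.

---

**Theorem 4.1.** *Under (1.2), $D_0=o(D)$ and $\varrho<\varrho_0$, there is a constant $\beta>0$, depending only on $\varrho$, such that*

$$\mathcal E\le(1-\beta+o(1))\,\mathcal E_s.$$

*Proof.* Run Algorithm 1 with $\lfloor\sigma N\rfloor$ disjoint windows inside $\mathcal I$, where $\sigma>0$ is a small constant chosen after $\ell$. Constants in $O(\cdot)$ do not depend on $\ell$ or $\sigma$ once $N$ is large. Define the *cost* of a part of the run as

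$$\text{(increase of }\Psi)+\frac{\nu_0}2\sum_{\text{LO calls}}\big(D^2-\|v-c\|^2\big).$$

By (2.5), an ordinary LO step costs at most $(\frac12+o(1))\nu_0D^2$. An ordinary sweep in $\mathcal I$ thus costs at most $(\frac12+o(1))\mu$. We will show that a window costs at most

$$\Big(\frac{2\ell+1}2-\frac2{\ell^2}+o(1)\Big)\mu.\tag{4.2}$$

As long as $\|\hat x-x^*\|\le D$, the estimates below hold up to constant factors. They show that $V\in BX$, and that the increase of $\Psi$ is at most $O(\nu_0D^2)$ per LO call plus $O(\mu)$ per window. Hence $\Psi=O(\Phi)$, and Lemma 2.1.b) gives $\|\hat x-x^*\|=O(D_0)$. By induction on the steps, $\|\hat x-x^*\|=o(D)$ throughout. In particular, $\|w\|$ and $\|c-\hat x\|$ are at most $(1+o(1))D$.

We first consider step 1 of a window. Since $\|S\|=O(\sqrt{\ell m}\,D)$, we have $\eta\|e\|=o(D)$ and $(\nu-\nu_0)\langle S,w\rangle=o(\nu_0D^2)$. By (2.4), each modified LO step satisfies

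$$\Psi^+-\Psi\le\tfrac{\nu_0}2\|v-c\|^2-\ell^{-3}\nu_0\langle S,w\rangle+o(\nu_0D^2).$$

The middle terms add up to

$$\frac{\nu_0}{2\ell^3}\Big(\sum\|w\|^2-\|S\|^2\Big)\le(1+o(1))\frac\mu{\ell^2}-\frac{\nu_0}{2\ell^3}\|S\|^2,\tag{4.3}$$

where $S$ now denotes the final sum. If either condition of step 2 holds, then the last term of (4.3), or Theorem 2.2.a), saves at least $3\mu/\ell^2$. This gives (4.2).

Suppose now that neither condition holds. We claim that $\tilde x$ is close to $\hat x$. Let $\hat x_{t-1}$ be the estimate just before the $t$-th LO step, and let $\hat x_M$ be the estimate at the end of step 1. By (2.4),

$$\hat x_t=\hat x_{t-1}+\kappa_tw_t+\zeta_t,$$

where $\zeta_t$ consists of the term $(\kappa^2+\eta^2)e$ and the displacement in any gradient step that follows. A gradient step moves $\hat x$ by $O(\|\xi\|/\sqrt\omega)$. By the Cauchy–Schwarz inequality, $\sum\|\xi\|=O(\sqrt{\mu/\ell})$, and we have $\mu/\omega=O(D^2/m)$. Therefore

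$$\sum_t\|\zeta_t\|=O\Big(\frac\ell m\big(1+\ell^{-3}\sqrt{\ell m}\big)D\Big)+O\Big(\frac D{\sqrt{\ell m}}\Big)=O\Big(\frac D{\sqrt{\ell m}}\Big).$$

Next, each LO step satisfies

$$1-\kappa=\frac{1-\sin\psi\sin\psi^+}{\cos^2\psi^+}=\frac{\cos\psi}{\cos\psi^+}\big(1+O(\Delta^2)\big),$$

and gradient steps do not change $\cos\psi$. With $\psi_t$ the angle after the $t$-th LO step, it follows that

$$\Theta_t=(1+o(1))\cos\psi_t\sum_{j=1}^t\frac1{\cos\psi_{j-1}}.$$

Since $\psi_M=0$, we get $\Theta_M\ge(1-o(1))M$ and $\Theta_t\le(1+o(1))\Theta_M\cos\psi_t$. As $\Theta_t-\Theta_{t-1}=1+\kappa_t\Theta_t$, the vector $\sum_{j\le t}(\Theta_j-\Theta_{j-1})v_j-\Theta_t\hat x_t$ has increments $w_t-\Theta_t\zeta_t$. Hence

$$\|\tilde x-\hat x_M\|=\frac{\|S-\sum_t\Theta_t\zeta_t\|}{\Theta_M}=O\Big(\frac D{\sqrt{\ell m}}\Big).\tag{4.4}$$

The point $\tilde x$ is only an affine combination of the $v_t$, so we must check feasibility. The coefficient of $v_t$ in $\tilde x$ has absolute value at most $(1+o(1))(1/M+\Delta\sin\alpha)$. At any time during step 4, the net multiple of $\tilde x$ added to $V$ lies in $[-mb,mb]$. The weight of $v_t$ in $V$ thus changes by at most $(1+o(1))(\frac1{2\ell}+\alpha\sin\alpha)b$. Before step 4 this weight is at least $(1-o(1))b\cos\alpha$. Since $\alpha\tan\alpha<1$, all weights remain nonnegative when $\ell$ is large, and $V\in BX$.

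We can now bound the cost of steps 4 and 5. A failed test leaves $\hat x$ unchanged, because $A=B$. By Lemma 2.1.a), it satisfies

$$\Psi^+-\Psi\le b\langle Y,v-\tilde x\rangle+\tfrac{\nu_0}2\|v-\tilde x\|^2\le-b\langle\lambda,\tilde x-v\rangle+\tfrac{\nu_0}2\|v-c\|^2.$$

Its cost is therefore at most $-\gamma\nu_0D^2/2$. If all $m$ tests fail, then steps 4 and 5 together cost at most $(\frac{1-\gamma}2+o(1))\mu$.

If a test succeeds, then $\langle\lambda,\tilde x-x^*\rangle\le\langle\lambda,\tilde x-v\rangle$, and Lemma 2.1.a) gives

$$\Psi^+-\Psi\le\tau(1+\gamma)\frac{\nu_0D^2}{2b}+\frac{\tau b}s\|c-\tilde x\|\,\|\tilde x-x^*\|+\frac{\tau^2}{2s^+}\|\tilde x-\hat x\|^2.$$

We have $\tau/b=(1+o(1))m\sin\alpha/\alpha$ and $(1+\gamma)\sin\alpha/\alpha=1-\gamma$, so the first term is $(\frac{1-\gamma}2+o(1))\mu$. The second is $o(\mu)$, because $\|\tilde x-x^*\|=o(D)$. The third is $O(\mu/\ell)$, by (4.4) and $\tau^2/s^+\le\omega$. The LO call itself adds $o(\mu)$ to the cost.

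In both cases, steps 4 and 5 save at least $(\gamma/2-O(1/\ell)-o(1))\mu$ relative to the bound for an ordinary sweep. For large $\ell$ this exceeds $3\mu/\ell^2$. Together with (4.3), this proves (4.2).

It remains to enforce the LO budget. Let $T_1$ be the number of LO calls that Algorithm 1 would have made by the end of the last window, and let $T_1+j$ be the number actually made. Then $|j|\le\sigma Nm=O(\sigma T)$. By (4.2) and (2.6), at this time

$$\Psi\le\tfrac\omega2D_0^2+\tfrac14\nu_0D^2(T_1-j)-\frac{2\sigma N\mu}{\ell^2}+o(\Phi).$$

The number $T_2=T-T_1$ is at least a fixed fraction of $T$, because $\mathcal I$ ends before $\pi/2$. The total angle still to be swept is at most $\Delta T_2$. We restart the mean $c$ and finish Algorithm 1 with $\Delta$ replaced by $\Delta T_2/(T_2-j-2N)$. This uses at most $T_2-j$ LO calls, so both budgets are respected. By (2.5) and (2.6), it increases $\Psi$ by at most

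$$\tfrac14\nu_0D^2\frac{T_2^2}{T_2-j}+o(\Phi)=\tfrac14\nu_0D^2(T_2+j)+O(\sigma^2\Phi)+o(\Phi).$$

Adding the last two estimates and using (2.8), we obtain

$$f(V)-f^*\le\Phi-\frac{2\sigma N\mu}{\ell^2}+O(\sigma^2\Phi)+o(\Phi).$$

Since $N\mu$ is of order $\Phi$, a sufficiently small $\sigma$ makes the right side at most $(1-\beta+o(1))\Phi$ for some $\beta>0$. Theorem 3.3 completes the proof. ∎

Every fixed-step method is scheduled. So is every method that adds exact computations on its stored data, such as bundle or fully corrective steps, while keeping a fixed order of oracle calls. By Theorem 4.1, none of these methods is asymptotically minimax optimal when $\varrho<\varrho_0$.

## 5. Concluding remarks.

We have found the leading term of the minimax error when gradient evaluations and LO calls follow a fixed schedule. We have also shown that a Wolfe gap test, of the kind Lan and Zhou use to end their inner loops, can beat every schedule in the worst case, and that the gain from any deterministic rule is at most a factor of $1.12$.

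Several questions remain. The constant $\beta$ in Theorem 4.1 is small, and we have not determined the exact value of $\mathcal E$, nor whether a gain persists for $\varrho\ge\varrho_0$. Our lower bounds are for deterministic methods in high dimension with $D_0=o(D)$. The sharp constants may differ when $D_0$ is comparable to $D$, when randomization is allowed, or when gradients may be evaluated only in $X$.
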